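\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Rank-One Proof of the Determinant Bound for\\ $(n-1)$-Locally Positive Semidefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real symmetric matrix may have negative determinant even though all of its proper principal submatrices are positive semidefinite. Fallat, Mondal and Sendov proved that such a matrix $A=(a_{ij})$, of order $n\ge3$, satisfies
\[
\det(A)\ge-\frac1{n-2}\left(\frac{n-1}{n-2}\right)^{n-1}a_{11}\cdots a_{nn}.
\]
We give a short proof that uses no eigenvalues and no limits. After a diagonal scaling with suitable signs, we add $1/(n-2)$ to every entry and apply the classical Hadamard inequality. The same argument identifies all cases of equality.
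\end{abstract}

\noindent AMS-MSC: 15A15, 15A45; 15B48

\section{Introduction}

A common way to relax a large semidefinite program is to test positive semidefiniteness only on the $k\times k$ principal submatrices of the variable. Matrices that pass this test are called $k$-locally positive semidefinite. Their distance from the positive semidefinite (PSD) cone is estimated in \cite{BDMS}, and their spectra are studied in \cite{ABDLR,BDSS}.

For $k=n-1$, only the sign of the determinant is left undecided, and one may ask how negative the determinant can be. Write $\mathcal S^n$ for the real symmetric matrices of order $n$ and, following Fallat, Mondal and Sendov \cite{FMS}, put
\[
S^+_{n,n-1}:=\{A\in\mathcal S^n\mid \det(A)<0\text{ and every proper principal submatrix of $A$ is PSD}\}.
\]
The subset in which these submatrices are positive definite (PD) is $S^{++}_{n,n-1}$.

The model for the answer is the following classical result.
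\begin{itemize}
\item \textbf{Hadamard's inequality} \cite[Theorem 7.8.1]{HJ}: if $P=(p_{ij})\in\mathcal S^n$ is PSD, then
\begin{equation}\label{eq:had}
\det(P)\le p_{11}\cdots p_{nn}.
\end{equation}
For nonsingular $P$, equality holds only if $P$ is diagonal.
\end{itemize}

Our purpose is to deduce the main theorem of \cite{FMS} directly from \eqref{eq:had}.

\begin{thm}[Extended Hadamard's inequality {\cite[Theorem 1.1]{FMS}}]\label{thm:main}
For $n\ge3$, every $A\in S^+_{n,n-1}$ satisfies
\[
\det(A)\ge-\frac1{n-2}\left(\frac{n-1}{n-2}\right)^{n-1}a_{11}\cdots a_{nn},
\]
and no matrix in $S^{++}_{n,n-1}$ attains equality.
\end{thm}

The proof in \cite{FMS}, the only one in the literature of which we are aware, is spectral. For $A\in S^{++}_{n,n-1}$ with unit diagonal, interlacing shows that just one eigenvalue is negative. A coefficient of the characteristic polynomial and the Cauchy--Schwarz inequality bound that eigenvalue. The arithmetic-geometric mean inequality bounds the product of the others, a monotonicity argument combines the two bounds, and a perturbation covers the semidefinite case. The eigenvalue bound also follows from \cite[Corollary 1]{BDSS}, or from the averaging of principal submatrices in \cite[Section 5]{BDMS}. Using either would shorten that proof considerably, but would leave in place the spectral theorem, the count of negative eigenvalues and the optimization over the spectrum.

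The proof below needs none of these. It evaluates the quadratic form of $A$ at one vector, and concludes that a rank-one update multiplies $|\det(A)|$ by at least $n-1$ and makes the matrix PD. The update multiplies each diagonal entry by $(n-1)/(n-2)$, so \eqref{eq:had} gives the constant in Theorem~\ref{thm:main}. Strictness comes from the equality case of \eqref{eq:had}. So does the list of all extremal matrices, which is not determined in \cite{FMS}.

A rank-one update also gives a brief proof of the companion bound \cite[Theorem 1.4]{FMS}; see Subsection~\ref{sec:leading}. The extensions of Fischer's and Koteljanskii's inequalities in \cite{FMS} do not hold as stated, as we explain in Section~\ref{sec:fischer}.

Several ingredients have earlier sources. The choice of signs in Step 1 is the usual local optimality argument for a maximum cut. Testing a quadratic form on a vector with coordinates deleted underlies the averaging in \cite{BDMS}. The intermediate estimate \eqref{eq:s} is a matrix form of the fact that regular ideal simplices have the largest inradius in hyperbolic space; see Duchesne and Simon \cite{DS}, and Jacquemet \cite{J} for the inradius in terms of the Gram matrix. We prove the estimate directly and use no result from these papers.

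\section{Notation}

Throughout, $n\ge3$ and
\[
c:=\frac1{n-2},\qquad\text{so that}\qquad 1+c=(n-1)c=\frac{n-1}{n-2}.
\]
The standard basis vectors are $e_1,\dots,e_n$, their sum is $\mathbf 1$, and $J:=\mathbf 1\mathbf 1^T$. We write $A[\alpha]$ for the principal submatrix of $A$ on the index set $\alpha$, and $A(i)$ for the one that omits the index $i$.

Recall that a symmetric matrix is PSD exactly when all its principal minors are nonnegative \cite[Theorem 7.2.5]{HJ}. Both this criterion and \eqref{eq:had} can be proved by Gaussian elimination, without spectral theory. We also use the formula \cite[Section 0.8.5]{HJ}
\begin{equation}\label{eq:rankone}
\det(X+t\,vv^T)=\det(X)+t\,v^T\adj(X)\,v,
\end{equation}
whose right-hand side equals $(1+t\,v^TX^{-1}v)\det(X)$ when $X$ is invertible.

\section{Extended Hadamard's Inequality}

We begin with the known extremal matrix, which suggests the proof.

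\begin{ex}[{\cite{BDSS}, \cite[Example 3.3]{FMS}}]\label{ex:G}
Let $G:=(1+c)I-cJ\in\mathcal S^n$. Each $G(i)$ has the quadratic form $c\sum_{j<l}(y_j-y_l)^2$, so it is PSD and singular. By \eqref{eq:rankone}, $\det(G)=-(1+c)^n/(n-1)$. Thus $G$ lies in $S^+_{n,n-1}$ but not in $S^{++}_{n,n-1}$. Observe that $G$ has unit diagonal, and that $G+cJ$ is diagonal and hence extremal for \eqref{eq:had}.
\end{ex}

Since $(1+c)^n/(n-1)=c(1+c)^{n-1}$, the next statement is Theorem~\ref{thm:main} together with its equality case.

\begin{thm}\label{thm:full}
Every $A\in S^+_{n,n-1}$ satisfies
\begin{equation}\label{eq:main}
-(n-1)\det(A)\le(1+c)^n\,a_{11}\cdots a_{nn}.
\end{equation}
Equality holds if and only if $A=DGD$ for an invertible diagonal matrix $D$. In particular, it never holds for $A\in S^{++}_{n,n-1}$.
\end{thm}

\begin{proof}
\textit{Step 1: scale and choose signs.}
Each $a_{ii}$ is positive, since otherwise the $2\times2$ principal minors would force row $i$ to vanish. Both hypothesis and conclusion are invariant under $A\mapsto DAD$, with $D$ diagonal and invertible. So we may assume that all $a_{ii}=1$, and that the sum $s$ of the entries of $M:=-A^{-1}$ is not increased by any of the finitely many choices $D=\diag(\pm1,\dots,\pm1)$.

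Let $x:=M\mathbf 1$ be the vector of row sums of $M$. Negating row and column $i$ changes $s$ by $-4(x_i-m_{ii})$. Hence, by maximality and Cramer's rule,
\[
x_i\ge m_{ii}=-\frac{\det(A(i))}{\det(A)}\ge0.
\]
As $Ax=-\mathbf 1$, we have $x\ne0$, and therefore $s=x_1+\dots+x_n>0$.

\smallskip
\textit{Step 2: delete the smallest coordinate.}
Let $x_k$ be the smallest entry of $x$. Since $A(k)$ is PSD and $Ax=-\mathbf 1$,
\[
0\le(x-x_ke_k)^TA\,(x-x_ke_k)=-s+2x_k+x_k^2 .
\]
Thus $x_k>0$ and $nx_k\le s\le x_k(x_k+2)$. This gives $x_k\ge n-2$, and so
\begin{equation}\label{eq:s}
s\ge n(n-2)=n/c.
\end{equation}

\smallskip
\textit{Step 3: add $c$ to every entry.}
By \eqref{eq:rankone} and \eqref{eq:s},
\begin{equation}\label{eq:update}
\det(A+cJ)=(1-cs)\det(A)\ge-(n-1)\det(A)>0.
\end{equation}
The proper principal submatrices of $A+cJ$ are sums of PSD matrices. So all principal minors of $A+cJ$ are nonnegative, and it is PSD. Now \eqref{eq:had} gives $\det(A+cJ)\le(1+c)^n$, which proves \eqref{eq:main}.

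Equality forces $A+cJ$ to be diagonal, that is, $A=G$. Example~\ref{ex:G} gives the converse and the last assertion.
\end{proof}

\subsection{A lower bound when the leading block is positive semidefinite}\label{sec:leading}

In the companion result no signs need to be chosen, because the last column supplies the update.

\begin{thm}[{\cite[Theorem 1.4]{FMS}}]
Suppose that
\[
A=\begin{pmatrix}B&b\\ b^T&a_{nn}\end{pmatrix}\in\mathcal S^n,
\]
where $B$ is PSD, $a_{nn}\ge0$, and $b_i^2\le a_{ii}a_{nn}$ for $i<n$. Then
\[
\det(A)\ge-(n-1)(1+c)^{n-2}\,a_{11}\cdots a_{nn},
\]
with strict inequality if $B$ is PD and $a_{nn}>0$.
\end{thm}

\begin{proof}
Both sides vanish if $a_{nn}=0$. Otherwise, $Q:=B+(c/a_{nn})\,bb^T$ is PSD, with $q_{ii}\le(1+c)a_{ii}$. Combining the expansion $\det(A)=a_{nn}\det(B)-b^T\adj(B)\,b$ with \eqref{eq:rankone} and \eqref{eq:had}, we get
\[
(1+c)\,a_{nn}\det(B)-c\det(A)=a_{nn}\det(Q)\le(1+c)^{n-1}a_{11}\cdots a_{nn}.
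\]
The first term is nonnegative, and it is positive when $B$ is PD. Drop it and divide by $-c$.
\end{proof}

\section{On the Extended Fischer and Koteljanskii Inequalities}\label{sec:fischer}

Theorem 1.2 of \cite{FMS} asserts that $a_{11}\cdots a_{nn}$ may be replaced in Theorem~\ref{thm:main} by $\det(A[\alpha])\det(A[\beta])$, for any complementary index sets $\alpha$ and $\beta$. The Koteljanskii-type statement \cite[Theorem 1.3]{FMS} contains this as a special case. The following example contradicts both.

\begin{ex}
Take $A=G$, $\alpha=\{n\}$ and $\beta=\{1,\dots,n-1\}$. Then $\det(G[\beta])=0$, so the asserted bound reads $\det(G)\ge0$, whereas $\det(G)<0$.
\end{ex}

The argument in \cite{FMS} applies Theorem~\ref{thm:main} after a block orthogonal congruence, and such a congruence need not preserve $S^+_{n,n-1}$. Their proof of Theorem~\ref{thm:main} is unaffected.

\end{document}
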